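# Online Linear Programming and Weighted Vertices: Lower Bounds for Every Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

An online linear program over a polytope can be solved by treating each vertex as an expert. The resulting regret bound grows with the number $k$ of vertices, while the bound for gradient descent does not. Zinkevich suggested narrowing this gap with a prior fitted to the polytope. We study algorithms that weight a vertex by its prior times a nonincreasing function of its cumulative cost, with the function chosen afresh in each round. Take polytopes of diameter at most 1 and cost vectors of norm at most 1. On the worst polytope, the best prior gives $T$-round regret $\Theta(\min\{T,\sqrt{T\log k}\})$ if the functions are exponentials. For arbitrary nonincreasing functions it gives $\Theta(\sqrt{T\log k})$, provided $T\ge(\log_2k)^3$. The uniform prior already attains these rates. There is also a polytope of dimension $O(T^2\log T)$ on which every such algorithm, with every prior, has regret $\Omega(T)$. Gradient descent has regret $O(\sqrt T)$ on all of these polytopes.

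**Keywords:** online algorithms, expert advice, lower bounds

## 1 Introduction

Consider a mill that fixes a production plan each week before prices are announced. The feasible plans form a polytope. The manager records what each extreme plan would have cost so far, and favors those with good records. Some extreme plans are nearly identical and others have no close substitute, so she also gives each one an initial weight. If she chooses these weights with full knowledge of the polytope, can she do as well as gradient descent?

The question comes from Section 4.1 of Zinkevich's paper [17]. His Greedy Projection algorithm has a regret bound that depends on the diameter of the feasible set. An experts algorithm run on the vertices has a bound that depends on their number. He suggests that the latter might be improved by spreading the initial weight evenly over space, so that isolated vertices count for more than clustered ones.

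The suggestion has real force. Audibert, Bubeck and Lugosi [2] showed that exponential weights, with the uniform prior and a constant learning rate, can lose a factor of $\sqrt n$ to gradient descent in $\mathbb R^n$. Yet on a box built on the same principle as their example, a suitable prior and a random learning rate remove the whole loss (Section 2.1). A lower bound must therefore deal with priors designed against it.

We give three such bounds, for algorithms that weight each vertex by its prior times a nonincreasing function of its cumulative cost.

- For exponential weights, the factor $\sqrt n$ survives every prior and every rule for choosing the learning rate.
- For arbitrary nonincreasing functions, no prior improves the worst-case rate $\sqrt{T\log k}$ when $T\ge(\log_2k)^3$.
- In dimension $O(T^2\log T)$, the whole class can be forced to have linear regret.

The theorems are stated in Section 2.2. Section 3 reduces them to a static property of the prior, which Section 4 establishes for exponential weights using the Borsuk–Ulam theorem. Related work is discussed in Section 5.

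## 2 Weighting the Vertices

Let $F$ be a polytope with vertex set $V$, and let $k=|V|$. In round $t$ an algorithm selects a distribution $p^t$ on $V$ and then receives a cost vector $c^t$. We make two assumptions throughout:

1. The Euclidean diameter of $F$ is at most 1.
2. For all $t$, $\|c^t\|\le1$.

**Definition 1** *The **regret** of an algorithm $A$ is*
$$R_A(T)=\sup_{c^1,\dots,c^T}\left(\mathbf E\sum_{t=1}^T\sum_{v\in V}p^t(v)\,c^t\cdot v-\min_{v\in V}\sum_{t=1}^Tc^t\cdot v\right),$$
*where the expectation is over the algorithm's own randomness.*

The costs are fixed in advance, so our lower bounds need only an oblivious adversary. Greedy Projection has regret at most $\frac32\sqrt T$ [17, Theorem 1].

**Algorithm 1 (Monotone Weighting)** *Fix a **prior** $\pi$, that is, a probability distribution on $V$. Zero weights are allowed. In round $t$, choose a nonincreasing function $\varphi_t:\mathbb R\to[0,\infty)$ and play*
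$$p^t(v)\ \propto\ \pi(v)\,\varphi_t\Big(\sum_{s<t}c^s\cdot v\Big).$$
*The weights must not all vanish. If always $\varphi_t(x)=e^{-\eta_tx}$ with $\eta_t\ge0$, we call the algorithm **exponential**.*

The prior may depend on $F$ and $T$. The function $\varphi_t$ may depend in any way on $F$, $T$, the prior, the past costs and private random bits. Random learning rates are allowed, so the exponential case covers mixtures of learning rates.

Hedge [9] and AdaHedge [7] are exponential. The larger class includes polynomial weights [4], NormalHedge [5], and following the leader regularized by an $f$-divergence from the prior [15]. It does not include algorithms that use further statistics of each expert, such as Squint [12].

### 2.1 What a Prior Can Do

The costs of two vertices differ by at most 1 in each round. Hence Hedge with the uniform prior has regret at most
$$\min\Big\{T,\ \sqrt{(T/2)\ln k}\Big\}\tag{1}$$
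by [4, Theorem 2.2].

Spreading the prior evenly removes the dependence on $k$. If $F\subseteq\mathbb R^n$ and $\epsilon\le1$, a maximal $\epsilon$-separated subset of $V$ has at most $(3/\epsilon)^n$ points. Hedge on this subset has regret at most $\epsilon T+\sqrt{(nT/2)\ln(3/\epsilon)}$. For $T\ge n$, the choice $\epsilon=\sqrt{n/T}$ gives the standard bound
$$O\Big(\sqrt{nT\log(2T/n)}\Big).\tag{2}$$

On particular polytopes a prior can do much more.

**Proposition 1** *For every box $F=\prod_j[0,a_j]$ of diameter at most 1 and every $T$, some exponential algorithm has regret at most $\sqrt T+1$.*

**Proof:** We may assume that all $a_j>0$. Take $\pi(v)\propto e^{-M\|v\|^2}$. In round $t$, draw $\tau$ uniformly from $(0,1]$ and set $\eta_t=M/(\tau\sqrt T)$. Write $y=-T^{-1/2}\sum_{s<t}c^s$.

Given $\tau$, the event $v_j=a_j$ has log-odds $(Ma_j/\tau)(y_j-\tau a_j)$. Its probability therefore differs from $\mathbf 1[\tau a_j<y_j]$ by at most $e^{-Ma_j|y_j-\tau a_j|}$. The average of this error over $\tau$ is at most $2/(Ma_j^2)$.

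The average of $a_j\mathbf 1[\tau a_j<y_j]$ is the $j$th coordinate of the projection of $y$ onto $F$. For large $M$, the mean play is thus within $1/T$ of Lazy Projection started at 0 with rate $T^{-1/2}$. That algorithm has regret at most $\sqrt T$ [17, Theorem 3]. ∎

Section 3.2 gives boxes on which every exponential algorithm with the uniform prior has linear regret.

### 2.2 What No Prior Can Do

In the following theorems, $c>0$ and $n_0$ are absolute constants and $n\ge n_0$. Each polytope has diameter at most 1 and depends only on $n$.

**Theorem 1** *There is a polytope in $\mathbb R^n$ with at most $2^n$ vertices on which, for every $T\ge8$, every exponential algorithm $A$ with any prior has*
$$R_A(T)\ge c\min\{T,\sqrt{nT}\}.$$

This matches (1) up to a constant, and (2) up to the logarithm. The proof is in Section 4.

**Theorem 2** *There is a polytope with at most $2^n$ vertices on which, for every $T\ge n^3$, every monotone weighting algorithm $A$ with any prior has*
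$$R_A(T)\ge c\sqrt{nT}.$$

This also matches (1). Here the dimension is of the order of the number of vertices. The proof is in Appendix A.

**Theorem 3** *There is a polytope in $\mathbb R^n$ with at most $2^n$ vertices on which, for every $T\ge8$, every monotone weighting algorithm $A$ with any prior has*
$$R_A(T)\ge c\min\big\{T,\ (n/\log n)^{1/4}\sqrt T\big\}.$$

In particular, dimension $O(T^2\log T)$ suffices for linear regret. The proof is in Appendix B.

## 3 Traps

The adversary arranges for the good vertices to lie in two wells that are far apart. An affine function $D$ measures how bad a vertex is, and a second affine function $S$ tells the wells apart. When one well takes a small lead, an algorithm ought to keep substantial weight on the other. A trap makes this impossible.

### 3.1 From a Trap to a Cost Sequence

Put $B=200$.

**Definition 2** *Fix a prior $\pi$ and a class $\Phi$ of weight functions, either the exponentials or all nonnegative nonincreasing functions. Let $K\ge1$ and $\ell\ge0$ be integers. A **trap** of length $K$ and delay $\ell$ is a triple $(S,D,\bar D)$ of affine functions with the following properties.*

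1. *$\|\nabla S\|\le B$, $\|\nabla D\|\le B$ and $\|\nabla(\bar D-D)\|\le\ell B$. If $\ell=0$, then $\bar D=D$.*
2. *On $V$, we have $|S|\le1$ and $0\le D\le\bar D$, and $|S|\ge0.9$ wherever $D\le2$. Some vertex $v^*$ has $\bar D(v^*)\le0.2$.*
3. *For all $\lambda\in[0,K]$, $\sigma\in\{-1,1\}$ and $\varphi\in\Phi$, the set*
$$A_\sigma=\{v\in V: D(v)\le2,\ \sigma S(v)<0\}$$
*carries at most a quarter of the total of the weights $\pi(v)\varphi(\lambda\bar D(v)-\sigma S(v))$.*

A trap of length $K$ is also a trap of every smaller length.

On a finite set, a nonnegative nonincreasing function is a nonnegative combination of threshold functions. For the larger class, property 3 is therefore equivalent to
$$\pi(Z\cap A_\sigma)\le\tfrac14\pi(Z)\quad\text{for every set } Z=\{v\in V:\lambda\bar D(v)-\sigma S(v)\le h\}.\tag{3}$$

**Lemma 1** *Suppose that $\pi$ has a trap of length $K$ and delay $\ell$, and that $T\ge8K\max\{1,\ell^2\}$. Then every algorithm with prior $\pi$ and weight functions in $\Phi$ has regret at least $\sqrt{KT}/(120B)$.*

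**Proof:** Let $\Delta=\lfloor\sqrt{T/(8K)}\rfloor$, so that $\Delta\ge\max\{1,\ell\}$. We describe a random sequence of affine costs. The actual cost vectors are their gradients divided by $2B$, which have norm at most 1. Constant terms change neither the regret nor the distributions available to the algorithm.

Keep two integers $N$ and $b$, both initially 0. Between steps, the cumulative cost is $N\bar D-bS$. While $N<K\Delta$, take one of the following steps.

- If $|b|<\Delta$, draw a fair sign $\xi$, present $-\xi S$, and add $\xi$ to $b$. Call this a *walk round*.
- If $b=\sigma\Delta$, present $D+\sigma S$. Call this a *charge*. Then present $(\bar D-D)/\ell$ for $\ell$ *repair rounds*. Subtract $\sigma$ from $b$ and add 1 to $N$.

Afterwards present zero costs. The game ends after $T$ rounds, whether or not the process has finished.

First we count the charges. In the untruncated process,
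$$b^2-\#\{\text{walk rounds}\}+(2\Delta-1)N$$
is a martingale, and $b$ is bounded. By optional stopping, the expected number of walk rounds is $(\Delta-1)^2+(2\Delta-1)K\Delta$. The expected total duration is therefore at most
$$\Delta^2+2K\Delta^2+\ell K\Delta\le4K\Delta^2\le T/2.$$
By Markov's inequality, the process finishes in time with probability at least $1/2$. So the game contains at least $K\Delta/2$ charges in expectation.

Next we bound the algorithm's cost. It has mean zero in a walk round and is nonnegative in a repair round. Just before a charge, the cumulative cost is $\Delta(\lambda\bar D-\sigma S)$ with $\lambda=N/\Delta\le K$. By property 3, the algorithm puts probability at most $1/4$ on $A_\sigma$. The charge is at least $-1$ on $A_\sigma$ and at least $0.9$ elsewhere. Thus the algorithm pays at least $\frac34(0.9)-\frac14>0.4$.

Finally, the law of the process is unchanged when all signs are reversed. The multiples of $S(v^*)$ therefore contribute zero to the expected cost of $v^*$. The remaining terms contribute at most $\bar D(v^*)\le0.2$ per charge.

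The expected regret is at least $0.2\,(K\Delta/2)/(2B)$. Since $\Delta\ge\frac12\sqrt{T/(8K)}$, this is at least $\sqrt{KT}/(120B)$. Some fixed sequence does at least as well as the average. ∎

Suppose the delay is 0 and $8\le T<8K$. Then we can shorten the trap to length $\lfloor T/8\rfloor$. Hence a trap of delay 0 forces regret
$$\Omega\big(\min\{T,\sqrt{KT}\}\big)\quad\text{for all }T\ge8.\tag{4}$$

### 3.2 Balanced Wells

Put $\varepsilon=1/(4K)$, and define
$$\mu_\sigma(r)=\sum_{v:\ \sigma S(v)>0,\ D(v)\le r}\pi(v)\,|S(v)|.$$

**Definition 3** *The pair $(S,D)$ is **balanced** if $\mu_{-\sigma}(r)\le\mu_\sigma(r+2\varepsilon)$ for both signs $\sigma$ and all $r\in[0,3]$.*

**Lemma 2** *Suppose that $(S,D,D)$ satisfies properties 1 and 2, that $(S,D)$ is balanced, that $D\le72$ on $V$, and that $\pi(D\le2)\le e^{-300K}$. Then $(S,D,D)$ is a trap of length $K$ and delay 0 for exponential weights.*

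A small learning rate fails to find the wells. A large one finds them, but neglects the well that is behind.

**Proof:** Let $w(v)=\pi(v)e^{-\eta(\lambda D(v)-\sigma S(v))}$.

Suppose that $\eta<4$. The function $\lambda D-\sigma S$ varies by at most $74K$, so
$$w(A_\sigma)/w(V)\le e^{296K}\pi(D\le2)<1/4.$$

Suppose that $\eta\ge4$. Let $\beta=\eta\lambda$, and let $X$ be an exponential random variable of rate $\beta$, with $X=\infty$ if $\beta=0$. By balance,
$$\begin{aligned}
\sum_{A_\sigma}\pi|S|e^{-\beta D}&=\mathbf E\,\mu_{-\sigma}(\min\{X,2\})\\
&\le\mathbf E\,\mu_\sigma(X+2\varepsilon)\\
&\le e^{2\beta\varepsilon}\sum_{\sigma S>0}\pi e^{-\beta D}\ \le\ e^{\eta/2}w(V).
\end{aligned}$$
On $A_\sigma$ we have $\sigma S\le-0.9$. Therefore
$$w(A_\sigma)\le\frac{e^{-0.9\eta}}{0.9}\,e^{\eta/2}w(V)\le\frac{e^{-1.6}}{0.9}\,w(V)<\frac14w(V).\qquad∎$$

For example, take the box $[0,2^{-1/2}]\times[0,(2d)^{-1/2}]^d$ with $d=2400K$ and the uniform prior. Let $S=\pm1$ according to the first coordinate. Let $D$ be 8 times the fraction of the other coordinates that are nonzero. Balance holds by symmetry, and $\pi(D\le2)\le e^{-d/8}$ by Hoeffding's inequality. So every exponential algorithm with this prior suffers (4).

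Proposition 1 escapes by breaking the symmetry. We need a polytope on which every prior leaves some pair of wells balanced.

## 4 Balancing an Arbitrary Prior

### 4.1 The Polytope

Fix integers $K,d\ge1$ and put $m=12K+1$. Let $U$ be a $\frac1{20}$-net of the unit sphere $\mathbb S^m\subset\mathbb R^{m+1}$, with $|U|\le41^{m+1}$.

We use the following consequence of [3, Theorem 2.3]. There is a linear map $\mathcal A$ from $(m+1)\times(m+1)$ matrices to $\mathbb R^{O(m)}$ such that
$$\|X\|_{\mathrm F}\le\|\mathcal AX\|\le2\|X\|_{\mathrm F}$$
for every $X$ of rank at most 2. Here $\|\cdot\|_{\mathrm F}$ is the Frobenius norm.

Set $\psi(u)=\mathcal A(uu^\top)$ and $W_a(u)=\|\psi(u)-\psi(a)\|^2$. For unit vectors $a$ and $u$,
$$2\big(1-(a\cdot u)^2\big)\le W_a(u)\le8\big(1-(a\cdot u)^2\big)\le8\|a-u\|^2.\tag{5}$$

Let $F_{K,d}$ be the convex hull of the points
$$v(u,z)=\tfrac15\Big(u,\ \psi(u),\ \|\psi(u)\|^2,\ z/\sqrt d\Big),\qquad u\in U,\ z\in\{-1,1\}^d.$$
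Each $v(u_0,z_0)$ is a vertex, since it uniquely maximizes $u_0\cdot u+z_0\cdot z$. The diameter is at most $\frac15\sqrt{4+8+9+4}=1$. Both the dimension and the logarithm of the number of vertices are $O(K+d)$.

For $a\in\mathbb S^m$ and $y\in\{-1,1\}^d$, define
$$S_a(v)=a\cdot u,\qquad D_{a,y}(v)=8W_a(u)+\frac8d\,\mathrm{ham}(z,y),$$
where $\mathrm{ham}$ is the Hamming distance. Expanding the square in $W_a$ and using $\mathrm{ham}(z,y)=(d-y\cdot z)/2$ shows that both functions are affine in $v$. Their gradients have norms $5$ and at most $5\sqrt{32^2+8^2+4^2}<B$.

By (5):

- $0\le D_{a,y}\le72$ on the vertices.
- If $D_{a,y}\le3$, then $S_a^2\ge13/16$, and so $|S_a|\ge0.9$.
- If $u\in U$ is nearest to $a$, then $D_{a,y}(v(u,y))\le64/400<0.2$.

Thus $(S_a,D_{a,y},D_{a,y})$ always has properties 1 and 2. Its wells lie around $u=a$ and $u=-a$.

### 4.2 Choosing the Wells

**Lemma 3** *For every prior on $F_{K,d}$ and every $y$, there is an $a\in\mathbb S^m$ such that $(S_a,D_{a,y})$ is balanced.*

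**Proof:** For $j=1,\dots,m$, let $g_j$ equal 1 on $(-\infty,(j-1)\varepsilon]$, equal 0 on $[j\varepsilon,\infty)$, and be linear in between. Define
$$f_j(a)=\sum_v\pi(v)\,S_a(v)\,g_j(D_{a,y}(v)).$$
The map $f:\mathbb S^m\to\mathbb R^m$ is continuous. It is odd, because $S_{-a}=-S_a$ and $D_{-a,y}=D_{a,y}$. By the Borsuk–Ulam theorem [13], every continuous odd map from $\mathbb S^m$ to $\mathbb R^m$ has a zero. Let $a$ be a zero of $f$.

Given $r\in[0,3]$, take $j=\lceil r/\varepsilon\rceil+1\le m$. Then $r\le(j-1)\varepsilon$ and $j\varepsilon\le r+2\varepsilon$. Since $f_j(a)=0$,
$$\mu_{-\sigma}(r)\le\sum_{\sigma S<0}\pi|S|g_j(D)=\sum_{\sigma S>0}\pi|S|g_j(D)\le\mu_\sigma(r+2\varepsilon).\qquad∎$$

**Proof (of Theorem 1):** Take $d=2400K$ and $K=\lfloor n/C\rfloor$. For a large enough constant $C$, the polytope $F_{K,d}$ fits in $\mathbb R^n$ and has at most $2^n$ vertices.

Fix any prior. For uniformly random $y$, Hoeffding's inequality gives
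$$\mathbf E_y\,\pi\big(\mathrm{ham}(z,y)\le d/4\big)\le e^{-d/8}=e^{-300K}.$$
Choose a $y$ for which this mass is at most $e^{-300K}$. Then $\pi(D_{a,y}\le2)\le e^{-300K}$ for every $a$. Choose $a$ by Lemma 3. Lemma 2 gives a trap of length $K$ and delay 0, and (4) completes the proof. ∎

## 5 Related Work

The closest result is Theorem 1 of Audibert, Bubeck and Lugosi [2]. It separates exponential weights from gradient descent by a factor of $\sqrt n$, for the uniform prior and any constant learning rate. Their example combines a two-way choice, which punishes large rates, with exponentially many choices, which punish small ones. The two cases of Lemma 2 follow that idea. Our contribution is to find such a conflict inside every prior, for all rates at once, and to extend it beyond exponential weights.

Fan et al. [8] study Hedge on combinatorial sets when the cost of each action is bounded. Under that normalization its gap from optimality is at most of order $\sqrt{\log n}$, and this gap occurs. Anderson and Leith [1] compare upper bounds for Hedge and lazy gradient descent on particular polytopes. Hazan et al. [11] remove the dependence on the number of experts when the costs have low rank, using an algorithm outside our class. Cohen and Mannor [6] do so with covers, in the spirit of (2).

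Proposition 1 combines two known ideas. Exponential weights with a Gaussian prior on the whole space yields gradient descent [16], and a point of a cube can be rounded with one shared threshold [10]. Lemma 3 follows the usual proof of the ham sandwich theorem [13]. The ratio of masses in Lemma 5 is the quantity that controls padding in random partitions of metric spaces [14].

## 6 Conclusions and Future Work

A prior fitted to the geometry can reduce regret from linear to $O(\sqrt T)$ on particular polytopes. In the worst case over polytopes with $k$ vertices, it gains only a constant factor for exponential weights. The same holds for all monotone weighting algorithms when $T\ge(\log_2k)^3$, and no algorithm of this kind has a sublinear guarantee in terms of the diameter alone.

Two questions remain. We have not determined the exact rate for general monotone weights when $T<(\log_2k)^3$. Our proofs also do not apply to algorithms that discount the past or track a variance for each expert.

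## A Proof of the Tight Bound for Monotone Weights

A threshold function can cut off the bad vertices while treating both wells alike, so balance is no longer enough. We build two interleaved ladders. Any threshold that reaches a rung of the trailing ladder will also reach a much heavier rung of the leading one.

### A.1 Slabs and Cells

Put $H=6K+1$ and $q=3H^3+7$. Index the vertices by pairs $(x,w)$ with $x\in\{1,\dots,q\}^3$ and $w\in\{0,1\}^{4H}$. There are $2^{O(K)}$ such pairs.

- A *slab* in direction $i$ is a set $\{(x,w):x_i=\alpha\}$.
- A *cell* is a set obtained by fixing $x$ and a nonempty prefix of $w$.

Give the space one coordinate for each slab, equal to $\frac13$ times its indicator. Give it one coordinate for each cell, equal to $1/(3\sqrt{4H})$ times its indicator. The resulting points are distinct, have norm $2/3$, and have nonnegative coordinates. They are therefore the vertices of a polytope of diameter less than 1.

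**Lemma 4** *Let $\pi$ be positive on every vertex. There are disjoint slabs $P_+$ and $P_-$, each of mass at most $1/8$, and pairwise disjoint cells $C_j^\pm\subseteq P_\pm$ for $0\le j<3K$, such that*
$$\pi(C_{j+1}^\sigma)\ge4\,\pi(C_j^{\sigma'})\quad\text{for all signs }\sigma,\sigma'\text{ and all }j<3K-1.$$

**Proof:** In each direction, at most seven slabs have mass above $1/8$. Discard the seven heaviest. The remaining values of $x$ form a cube $X$ of side $3H^3$.

For each $x\in X$, descend its binary tree of prefixes. At each depth, record the heavier child and continue into the lighter one. The recorded cells are disjoint, and their masses fall by a factor of at least 2 every two steps. Keep those at depths $4,8,\dots,4H$. Define the *class* of a cell $C$ to be $\lfloor\log_4\pi(C)\rfloor$. Each $x$ now owns $H$ kept cells, all of different classes.

Scan the classes that occur in increasing order, and collect them into *groups*. Add each class to the current group, unless the group would then hold more than a fraction $H^{-3}$ of all kept cells. In that case start a new group with this class. Each group is either a single class or holds a fraction at most $H^{-3}$. Two consecutive groups together hold more than $H^{-3}$, so there are at most $3H^3$ groups.

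Let $\rho_g$ be the fraction of kept cells in group $g$. Let $\xi_g$ be the fraction of points of $X$ that own such a cell. We claim that
$$\xi_g^{2/3}\ge H\rho_g.$$
If $g$ is a single class, then $H\rho_g=\xi_g\le\xi_g^{2/3}$. Otherwise $\xi_g\ge\rho_g$ and $\rho_g\le H^{-3}$, which also gives the claim.

Let $s_{g,i}$ be the fraction of the remaining slabs in direction $i$ that contain a cell of $g$. A set lies in the product of its projections, so $s_{g,1}s_{g,2}s_{g,3}\ge\xi_g$.

Choose a direction uniformly, and then two remaining slabs in that direction uniformly and independently. By the inequality of arithmetic and geometric means, the expected number of groups with a cell in each slab is
$$\sum_g\frac{s_{g,1}^2+s_{g,2}^2+s_{g,3}^2}3\ge\sum_g\xi_g^{2/3}\ge H.$$
The slabs coincide with probability $1/(3H^3)$, which contributes at most 1 to this expectation. Hence two distinct parallel slabs $P_+,P_-$ share at least $H-1=6K$ groups.

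List these groups in order, and select every second one until there are $3K$. Take $C_j^\pm\subseteq P_\pm$ from the $j$th selected group. Classes in different selected groups differ by at least 2, so the masses differ by a factor of at least 4. ∎

### A.2 Completing the Proof

**Proof (of Theorem 2):** First suppose that $\pi$ is positive, and apply Lemma 4. Let $O=V\setminus(P_+\cup P_-)$, and define
$$S=\mathbf 1_{P_+}-\mathbf 1_{P_-},\qquad D=3-3\cdot\mathbf 1_{P_+}-3\cdot\mathbf 1_{P_-},\qquad\bar D=3-\sum_{j,\sigma}\Big(3-\frac jK\Big)\mathbf 1_{C_j^\sigma}.$$
Thus $\bar D=j/K$ on $C_j^\pm$, and $\bar D=3$ elsewhere. Property 2 holds, with $v^*\in C_0^+$. Also $\|\nabla S\|=3\sqrt2$, $\|\nabla D\|=9\sqrt2$, and
$$\|\nabla(\bar D-D)\|\le3\sqrt{18+9\cdot6K\cdot4H}\le120K.$$
So property 1 holds with delay $\ell=K$.

By symmetry, it suffices to check (3) for $\sigma=1$, where $A_\sigma=P_-$. The function $\lambda\bar D-S$ takes the following values.

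| Set | Value |
|---|---|
| $C_j^+$ | $\lambda j/K-1$ |
| $C_j^-$ | $\lambda j/K+1$ |
| rest of $P_+$ | $3\lambda-1$ |
| $O$ | $3\lambda$ |
| rest of $P_-$ | $3\lambda+1$ |

If $h\ge3\lambda$, then $Z\supseteq O$. In this case $\pi(Z)\ge3/4$ and $\pi(P_-)\le1/8$, so (3) holds.

Suppose that $h<3\lambda$ and $Z$ meets $P_-$. Then $Z\cap P_-=C_0^-\cup\dots\cup C_j^-$ for some $j$. Since $\lambda\le K$,
$$\lambda(j+1)/K\le\lambda j/K+1\le h<3\lambda.$$
Hence $j+1<3K$ and $C_{j+1}^+\subseteq Z$. By Lemma 4,
$$\pi(Z\cap P_-)\le\Big(\frac14+\frac1{16}+\cdots\Big)\pi(C_{j+1}^+)=\frac13\pi(C_{j+1}^+),$$
which gives (3).

If $\pi$ has zeros, approximate it by positive priors. There are only finitely many triples of the above form, so one of them works along a subsequence. The inequalities (3) pass to the limit.

Every prior therefore has a trap of length $K$ and delay $K$. Take $K=\lfloor n/C\rfloor$, with $C\ge2$ large enough that there are at most $2^n$ vertices. Then $T\ge n^3$ implies $T\ge8K^3$, and Lemma 1 applies. ∎

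## B Proof of Linear Regret for Monotone Weights

We return to $F_{K,d}$. When $d$ is larger, the ladders appear without any repair rounds, because the prior mass grows rapidly with $D$.

### B.1 Geometric Lemmas

Write $M_{a,y}(r)=\pi(D_{a,y}\le r)$, and read $0/0$ as 0.

**Lemma 5** *For every prior, every $a\in\mathbb S^m$ and all $0\le r\le r'\le3$, a uniformly random $y$ satisfies*
$$\mathbf E_y\,\frac{M_{a,y}(r)}{M_{a,y}(r')}\le\Big(\frac35\Big)^{\lfloor(r'-r)d/16\rfloor}.$$

**Proof:** Let $Q(r,r')$ be the sum of $\pi(v)/M_{a,y}(r')$ over all pairs $(y,v)$ with $\pi(v)>0$ and $D_{a,y}(v)\le r$. The expectation in question is $2^{-d}Q(r,r')$, and it is at most 1.

Flipping one coordinate of $y$ changes $D_{a,y}$ by $\pm\kappa$ at each vertex, where $\kappa=8/d$. Suppose that $r+\kappa\le r'-\kappa$, and consider a pair $(y,v)$ in the sum, with $v=v(u,z)$. Since $D_{a,y}(v)\le3$, the strings $y$ and $z$ agree in at least $5d/8$ places. Flipping any one of these gives a string $y'$ with
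$$D_{a,y'}(v)\le r+\kappa\qquad\text{and}\qquad M_{a,y'}(r'-\kappa)\le M_{a,y}(r').$$
So the term of $(y',v)$ in $Q(r+\kappa,r'-\kappa)$ is at least the term of $(y,v)$ in $Q(r,r')$.

Each $(y',v)$ arises from at most $\mathrm{ham}(z,y')\le3d/8$ pairs. Therefore
$$Q(r,r')\le\tfrac35\,Q(r+\kappa,r'-\kappa).$$
Apply this inequality $\lfloor(r'-r)/(2\kappa)\rfloor$ times. ∎

**Lemma 6** *There is an absolute constant $C$ such that, if $d\ge CK^2\log(2K)$, then every prior admits a $y$ with*
$$M_{a,y}(r+\varepsilon)\ge7M_{a,y}(r)\qquad\text{for all }a\in\mathbb S^m\text{ and }r\in[0,2].$$

**Proof:** By (5),
$$|W_a-W_{a'}|\le\big(\sqrt{W_a}+\sqrt{W_{a'}}\big)\,\|\psi(a)-\psi(a')\|\le16\|a-a'\|.$$
Hence $|D_{a,y}-D_{a',y}|\le128\|a-a'\|$ on the vertices.

Put $\gamma=\varepsilon/4=1/(16K)$. Let $a'$ range over a minimal $(\gamma/128)$-net of $\mathbb S^m$, and let $s$ range over the multiples of $\gamma$ in $[0,3-\gamma]$. There are $e^{O(K\log2K)}$ pairs $(a',s)$.

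By Lemma 5, each ratio $M_{a',y}(s)/M_{a',y}(s+\gamma)$ has mean at most $(3/5)^{\lfloor d/(256K)\rfloor}$. For large $C$, the sum of all these ratios has mean below $1/7$. Fix a $y$ for which the sum is below $1/7$.

Given $a$ and $r$, choose the nearest $a'$ and a grid point $s\in[r+\gamma,r+2\gamma]$. Then
$$M_{a,y}(r)\le M_{a',y}(s)\le\tfrac17M_{a',y}(s+\gamma)\le\tfrac17M_{a,y}(r+4\gamma).\qquad∎$$

### B.2 Completing the Proof

**Proof (of Theorem 3):** Take $d=\lceil CK^2\log(2K)\rceil$. We can choose $K$ of order $\sqrt{n/\log n}$ so that $F_{K,d}$ fits in $\mathbb R^n$ and has at most $2^n$ vertices.

Given a prior, choose $y$ by Lemma 6 and then $a$ by Lemma 3. Write $S$, $D$ and $M$ for the resulting functions, and set $\bar D=D$. It remains to check (3).

Suppose that $Z\cap A_\sigma$ is nonempty, and let $r\le2$ be the largest value of $D$ on it. Then $\pi(Z\cap A_\sigma)\le M(r)$ and $h\ge\lambda r+0.9$. Since $3\lambda\varepsilon\le3/4$, the set $Z$ contains every vertex with $\sigma S>0$ and $D\le r+3\varepsilon$.

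Now use balance, then the bound $|S|\ge0.9$ on $\{D\le3\}$, and then Lemma 6:
$$\begin{aligned}
\pi(Z\setminus A_\sigma)&\ge\mu_\sigma(r+3\varepsilon)\\
&\ge\max\{\mu_\sigma(r+\varepsilon),\ \mu_{-\sigma}(r+\varepsilon)\}\\
&\ge0.45\,M(r+\varepsilon)\\
&\ge3M(r)\ \ge\ 3\pi(Z\cap A_\sigma).
\end{aligned}$$
This is (3). So $(S,D,D)$ is a trap of length $K$ and delay 0 for all nonincreasing weight functions, and (4) gives the theorem. ∎
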